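# Data Softening and the Memorization Threshold of Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Circuits (PCs) overfit easily: a deterministic PC with $O(NK)$ edges can store any $N$ samples over $K$ Boolean variables. Data softening counters this by training on all noisy copies of each sample at once. We ask how large a deterministic PC must be to overfit *softened* data when both its structure and its parameters may depend on the dataset. For data with i.i.d. bits, the threshold moves from $O(NK)$ to $N^{\Theta(1/\kappa)}$, where $\kappa$ is the squared correlation between a bit and its softened copy. Below the threshold, all structures learn essentially the same distribution, and none gains more than $o(1)$ nats from the sample. Above it, some circuit attains 99% of the largest possible gain. We also determine the worst case over all datasets: for a fixed softening strength, the best deterministic PC of size $s$ falls short of the optimal softened log-likelihood by $\Theta(K\log N/\log s)$. This holds from polynomial to exponential sizes, once $N$ exceeds a fixed power of $K$. The main tool is a bound on the Gaussian width of the normalized Fourier levels of PCs that does not grow with their size.

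## 1 Introduction

Probabilistic Circuits (PCs) represent distributions as computation graphs on which many queries can be answered exactly (Choi et al., 2020). Deterministic PCs also have closed-form maximum-likelihood (MLE) parameters (Kisa et al., 2014), which lets structure learners search through many large candidates (Dang et al., 2020). To control the resulting overfitting, Liu and Van den Broeck (2021) proposed *data softening*. Each sample is replaced by the distribution obtained by flipping its bits independently with probability $1-\beta$, which gives the kernel estimate of Aitchison and Aitken (1976). They showed that the MLE of a deterministic PC on softened data is still computable in linear time, and that it improves test likelihoods.

It is not clear, however, that softening restricts what a circuit can memorize. A softened dataset is described by only $NK$ bits, and a noisy copy usually identifies the sample it came from. A moderately larger circuit might therefore remove the noise and overfit as before. Statistical analyses of PCs (Aden-Ali and Ashtiani, 2020; Leland and Choi, 2026) concern learning for a given structure. Here the structure depends on the data and is far larger than the dataset.

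This paper shows that softening changes the *exponent* of the size needed to overfit, and determines that exponent up to a constant factor. The reason is a uniform convergence theorem. For fixed $\beta$, a sample of size $\mathrm{poly}(K)\cdot s^{O(\kappa)}$ makes the softened flows of all full-support deterministic PCs of size $s$ converge simultaneously, even when $s$ is exponential in $K$.

The closest circuit lower bounds concern specially chosen targets. Building on Bova et al. (2016) and de Colnet and Mengel (2020), Leland and Choi (2025) give a small PC that deterministic PCs need size $2^{\Omega(\sqrt K)}$ to approximate within a small constant total variation distance. Le (2026) proves a trade-off between size and KL divergence for continuous grid models. Neither applies to softened samples. In pseudorandomness, suitable sets of strings plus noise are known to fool read-once tests (Haramaty et al., 2018; Forbes and Kelley, 2018). Those sets are larger than the width of the test, whereas our datasets are much smaller. Finally, the exponent $1/\kappa$ appears in space lower bounds for near-neighbor search with a single memory probe (Panigrahy et al., 2010; Andoni et al., 2017). A circuit, in contrast, makes many adaptive decisions.

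**Notation.** There are $K\ge2$ Boolean variables. Logarithms are natural, and $h$ is the binary entropy. We take $\beta\in(1/2,1)$ and write $\varepsilon=1-\beta$ and $\rho=2\beta-1$. For $a\in\{0,1\}^K$, $P_a$ is the law of $a$ after each bit is flipped independently with probability $\varepsilon$. A dataset $\mathcal D$ is a multiset of $N$ points. Its softened version $\mathcal D_\beta$ has distribution
$$Q:=\frac1N\sum_{a\in\mathcal D}P_a .$$

## 2 Two Ways to Measure Memorization

**Fitting noise.** A standard test of capacity is to train on data that contain no dependencies (Zhang et al., 2017). Let $\mathcal D$ be drawn i.i.d. from a product distribution $\mu$ with means $\delta_k\in(0,1)$. The *softened source* $P:=\mathbb E_{a\sim\mu}P_a$ is a product distribution with means $q_k=\varepsilon+\rho\delta_k$. Any advantage over $P$ in training likelihood is overfitting, so we define
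$$\mathrm{gain}(p):=\mathbb E_{x\sim Q}\log\frac{p(x)}{P(x)}=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q\|p).$$
The largest gain of any distribution is $\Gamma:=\mathrm{KL}(Q\|P)$. The relevant parameter is the squared correlation between a bit and its softened copy:
$$\kappa(\mu):=\max_k\ \rho^2\,\frac{\delta_k(1-\delta_k)}{q_k(1-q_k)}\ \le\ \rho^2 .$$
For uniform data, $\kappa=(2\beta-1)^2$. For sparse data of density $\delta$ and fixed $\beta$, $\kappa=\Theta(\delta)$.

**Theorem 1.** *For every $\beta_0\in(1/2,1)$ there are $c,C>0$ with the following property. Let $\beta\le\beta_0$, let $\mu$ have i.i.d. bits with $\kappa:=\kappa(\mu)\le c$, and let $K^C\le N\le e^{c\kappa K}$. With probability at least $1-N^{-c}$, we have $\Gamma\ge c\kappa K$, and*

*(i) every deterministic PC of size at most $N^{c/\kappa}$ has gain at most $N^{-c}$;*

*(ii) some deterministic PC of size at most $N^{C/\kappa}$ has gain at least $0.99\,\Gamma$.*

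**Fitting the worst dataset.** The quantity $\mathrm{KL}(Q\|p)$ is the amount by which $p$ falls short of the optimal softened log-likelihood. Without softening, a prefix tree of size $O(NK)$ makes it zero for every dataset. With softening, its worst-case value decays only logarithmically in the size.

**Theorem 2.** *For every $\beta\in(1/2,1)$ there are $c,C>0$ such that, whenever $N\ge K^C$ and $N^3\le s\le e^{cK}$,*
$$c\,\frac{K\log N}{\log s}\ \le\ \max_{|\mathcal D|=N}\ \min_{\substack{p\ \mathrm{deterministic}\\ |p|\le s}}\mathrm{KL}(Q\|p)\ \le\ 3h(\beta)\,\frac{K\log N}{\log s}.$$

Both theorems are derived in Sec. A.4 from the results of Sec. 4. The lower bounds assume no variable order or vtree. The upper bounds are attained by ordered decision diagrams.

## 3 Background and Motivation

**Definition 1 (Probabilistic Circuits).** A PC is a rooted DAG of input, product and sum units. An input unit is a literal $[X_k=b]$. A product unit multiplies its children. A sum unit $n$ averages its children $m$ with parameters $\theta_{n,m}\ge0$ that add up to one. The scope $\phi(n)$ is the set of variables below $n$. Children of a product have disjoint scopes (decomposability), and children of a sum have equal scopes (smoothness). The size $|p|$ is the number of edges.

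We assume that products have exactly two children and that no sum has a sum as a child. Contracting unary products, merging nested sums and splitting large products achieves this with $O(|p|^2)$ edges. These steps preserve the distribution and the property defined next, so the convention affects only the constants in Thms. 1 and 2.

An *induced tree* starts at the root and follows one edge out of each sum and both edges out of each product. Its literals spell out an assignment. Choosing the sum edges according to $\theta$ produces a sample from the PC.

**Definition 2 (Determinism).** The support of a unit is the set of assignments spelled out by induced trees rooted at it. A PC is deterministic if the children of each sum have disjoint supports. It has full support if the support of its root is $\{0,1\}^K$.

Both properties depend only on the DAG. Since $Q$ is positive everywhere, a PC without full support has gain $-\infty$. In a deterministic PC with full support, each $x$ has exactly one induced tree.

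**Definition 3 (Flows).** A *site* is a unit or an edge. For a deterministic PC with full support and a distribution $\pi$, the flow $F^\pi_i$ is the probability that site $i$ lies in the induced tree of $x\sim\pi$.

The MLE on $\mathcal D_\beta$ is $\theta^*_{n,m}=F^Q_{n,m}/F^Q_n$ (Kisa et al., 2014; Liu and Van den Broeck, 2021). Parameter learning therefore sees the data only through $F^Q$.

**Motivation.** We would like to show that $F^Q\approx F^P$ for all small circuits at once. A union bound over circuits needs $N$ to be larger than $s$, and in that range softening plays no role. For $s\gg NK$ the circuit can contain the whole dataset. Indeed, $Q$ itself is a non-deterministic PC of size $O(NK)$. A proof must therefore use both the noise and determinism.

## 4 Where Does the Threshold Come From?

We first construct circuits that fit any softened dataset (Sec. 4.1). We then show that smaller circuits cannot tell a softened sample from its source (Sec. 4.2), and extend this to sources with dependent variables (Sec. 4.3).

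### 4.1 Large Circuits Memorize

Consider a circuit that reads the variables in order and predicts each one from the recent past, using the exact conditionals of $Q$. It forgets that past as soon as its probability drops below a threshold. This is the parsing rule of Tunstall (1967). Each restart loses at most $\log N$ nats, and the number of restarts is controlled by the entropy of the injected noise.

**Theorem 3.** *For every dataset of $N$ points and every $s>6K^2N$, there is a deterministic PC $p$ with $|p|\le s$ and*
$$\mathrm{KL}(Q\|p)\le\frac{K\,h(\beta)\log N}{\log\big(s/(6K^2N)\big)} .$$

The proof is in Sec. A.1.

### 4.2 Smaller Circuits See Only the Source

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal D$ be drawn i.i.d. from a product distribution $\mu$ with $\kappa(\mu)\le\kappa$, and suppose*
$$(K/\varepsilon)^C\le N\le s\le N^{c\varepsilon/\kappa}.\tag{1}$$
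*With probability at least $1-N^{-c}$, simultaneously for all deterministic PCs with full support and size at most $s$,*
$$\|F^Q-F^P\|_1\le N^{-c}\qquad\text{and}\qquad \mathrm{gain}(p^*)=\mathrm{KL}(p^*\|P)\le N^{-c},$$
*where $p^*$ is the circuit with its MLE parameters on $\mathcal D_\beta$.*

Thus the learned distribution is close to the softened source, however the structure was chosen.

The proof, given in Sec. A.3, has two parts. The first studies the functions $a\mapsto F^{P_a}_i/F^P_i$ over all circuits and all sites of non-negligible flow. We show that they are approximated in $L^1(\mu)$ by a single finite family whose log-cardinality is a small power of $N$.

This does not suffice, because a circuit chosen after seeing $\mathcal D$ could place all of its approximation error on the $N$ samples. The second part excludes that possibility. By determinism and full support, $F^{P_a}$ is characterized by conservation of flow and by the vanishing of an entropy functional. Both conditions can be checked on the approximations alone, and they transfer from $\mu$ to the sample.

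### 4.3 Sources with Dependent Variables

Uniform convergence persists when the source has a latent class, so that there are real dependencies to learn. We still write $P=\mathbb E_{a\sim\mu}P_a$.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Let $\mu$ be a mixture of at most $N^c$ product distributions, each with $\kappa(\cdot)\le\kappa$, and assume (1). With probability at least $1-N^{-c}$, every deterministic PC with full support and size at most $s$ satisfies*
$$\|F^Q-F^P\|_1\le N^{-c}\qquad\text{and}\qquad\Big|\max_\theta\mathbb E_Q\log p_\theta-\max_\theta\mathbb E_P\log p_\theta\Big|\le N^{-c}.$$

The proof is in Sec. A.5. For such sources, softened training likelihood scores every structure almost exactly as infinite data would.

## 5 Conclusions

On random data, softening raises the size at which deterministic PCs begin to overfit to $N^{\Theta(1/\kappa)}$. Over all datasets, it leaves a worst-case likelihood gap of $\Theta(K\log N/\log s)$. The constants are not optimized, and the upper and lower bounds separate as $\beta\to1$. The results therefore do not give numerical guarantees for the very light softening used in the experiments of Liu and Van den Broeck (2021). The sharp dependence on $1-\beta$ remains open.

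## References

Aden-Ali, I. and Ashtiani, H. On the sample complexity of learning sum-product networks. *AISTATS*, 2020.

Aitchison, J. and Aitken, C. G. G. Multivariate binary discrimination by the kernel method. *Biometrika*, 63(3), 1976.

Andoni, A., Laarhoven, T., Razenshteyn, I., and Waingarten, E. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

Chattopadhyay, E., Hatami, P., Reingold, O., and Tal, A. Improved pseudorandomness for unordered branching programs through local monotonicity. *STOC*, 2018.

Choi, Y., Vergari, A., and Van den Broeck, G. Probabilistic circuits: A unifying framework for tractable probabilistic models. Preprint, 2020.

Dang, M., Vergari, A., and Van den Broeck, G. Strudel: Learning structured-decomposable probabilistic circuits. arXiv:2007.09331, 2020.

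de Colnet, A. and Mengel, S. Lower bounds for approximate knowledge compilation. arXiv:2011.13721, 2020.

Forbes, M. A. and Kelley, Z. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

Haramaty, E., Lee, C. H., and Viola, E. Bounded independence plus noise fools products. *SIAM Journal on Computing*, 47(2), 2018.

Kisa, D., Van den Broeck, G., Choi, A., and Darwiche, A. Probabilistic sentential decision diagrams. *KR*, 2014.

Le, A. T. Continuous noisy-loop models. arXiv:2611.24213, 2026.

Leland, J. and Choi, Y. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

Leland, J. and Choi, Y. Statistical guarantees for probabilistic circuit parameter learning. arXiv:2611.35434, 2026.

Liu, A. and Van den Broeck, G. Tractable regularization of probabilistic circuits. arXiv:2106.02264, 2021.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

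Panigrahy, R., Talwar, K., and Wieder, U. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge University Press, 2014.

Tunstall, B. P. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology, 1967.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wainwright, M. J. and Jordan, M. I. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2), 2008.

Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.

---

# Supplementary Material

## A Proofs

Constants hidden in $O(\cdot)$ are absolute.

### A.1 Proof of Theorem 3

**The circuit.** Let $M=s/(6K^2)>N$. A *word* $w$ is an assignment to a possibly empty interval of variables with a specified starting position. Write $Q(w)$ and $P_a(w)$ for its marginal probabilities. Call $w$ *open* if $Q(w)\ge1/M$ and $w$ does not assign $X_K$. For each start and length there are at most $M$ open words, so there are at most $K^2M$ in total.

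Create a sum unit $n_w$ for each open word. For $b\in\{0,1\}$, let $wb$ extend $w$ by setting the next variable $X_k$ to $b$, and give $n_w$ an edge with parameter $Q(wb)/Q(w)$. If $k=K$, the edge leads to $[X_K=b]$. Otherwise it leads to the product of $[X_k=b]$ with

- $n_{wb}$, if $wb$ is open;
- the unit of the empty word starting at $k+1$, if it is not.

The root is the unit of the empty word starting at $1$. After unreachable units are discarded, this is a deterministic PC with at most $6K^2M=s$ edges.

**The error.** The circuit cuts $x$ into words $w_1,\dots,w_T$, and $p(x)=\prod_tQ(w_t)$. Draw $a$ uniformly from $\mathcal D$ and $x\sim P_a$. Every word satisfies $Q(w)\ge P_a(w)/N$. For $t<T$ we have $Q(w_t)<1/M$, and hence $P_a(w_t)<N/M$. Therefore
$$\mathbb E[T-1]\cdot\log(M/N)\le\mathbb E[-\log P_a(x)]=Kh(\beta).$$
Let $y$ be the part of $x$ after $w_1$. Then
$$\mathrm{KL}(Q\|p)=\mathbb E\log\frac{Q(y\mid w_1)}{\prod_{t\ge2}Q(w_t)}\le\mathbb E\log\frac{Q(y\mid w_1)}{P_a(y)}+\mathbb E[T-1]\log N .$$
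Given $a$ and $w_1$, the law of $y$ is the marginal of $P_a$. The first term on the right is thus minus an average KL divergence, and is at most $0$. Combining the two displays proves the theorem. ∎

### A.2 Useful Lemmas

Fix a product source $\mu$ with $\kappa(\mu)\le\kappa$, and let $P$ be its softened version. Define the orthonormal basis
$$\chi_T(x)=\prod_{k\in T}\frac{x_k-q_k}{\sqrt{q_k(1-q_k)}}$$
of $L^2(P)$. For a distribution $\nu$ on the variables $Y\subseteq[K]$, put $\hat\nu(T)=\mathbb E_\nu\chi_T$ if $T\subseteq Y$, and $\hat\nu(T)=0$ otherwise. Let $\hat\nu_j=(\hat\nu(T))_{|T|=j}$, a vector in the Euclidean space $H_j$ indexed by the $j$-subsets of $[K]$. Finally, let $d(\nu)=\max_x\nu(x)/P(x)\ge1$, where $P$ is marginalized to $Y$.

We use three standard facts.

**(F1) Hypercontractivity** (O'Donnell, 2014, Ch. 10). On a product space whose one-variable probabilities are all at least $\varepsilon$, the noise operator satisfies $\|T_{\sqrt{\alpha\varepsilon}}f\|_2\le\|f\|_{1+\alpha}$ for $0<\alpha\le1$. Taking $f=\nu/P$, for which $\mathbb E_Pf^{1+\alpha}\le d(\nu)^\alpha$, gives
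$$\sum_j(\alpha\varepsilon)^j\|\hat\nu_j\|_2^2\le d(\nu)^{2\alpha}.\tag{2}$$

**(F2) Gaussian width** (Vershynin, 2018, Chs. 7–8). Let $\omega(U)=\mathbb E\sup_{v\in U}|\langle G,v\rangle|$, where $G$ is a standard Gaussian vector.

- The width is unchanged by taking the absolutely convex hull and is subadditive under sums of sets. For a linear map $A$, $\omega(AU)\le\|A\|\,\omega(U)$.
- If $U,U'$ lie in unit balls, then $\omega(\{v\otimes v':v\in U,v'\in U'\})=O(\omega(U)+\omega(U'))$ (Chevet's inequality).
- $U$ has a Euclidean $\xi$-net of log-cardinality $O(\omega(U)^2/\xi^2)$ (Sudakov's inequality).

**(F3) Uniform convergence** (Shalev-Shwartz and Ben-David, 2014, Ch. 26). Write $\hat{\mathbb E}$ for the average over $N$ i.i.d. samples from $\mu$. Let $\mathcal G$ be a finite family of functions bounded by $B$ in absolute value. Then
$$\mathbb E\sup_f|\hat{\mathbb E}f-\mathbb E_\mu f|=O\Big(B\sqrt{\log(2|\mathcal G|)/N}\Big),$$
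where $f$ ranges over $\mathcal G$ and over all $|g|$ with $g$ in the absolutely convex hull of $\mathcal G$. This combines symmetrization, the contraction lemma and Massart's lemma.

For $S\ge1$, an *$S$-circuit* is a smooth and decomposable circuit with binary products and at most $e^S-1$ units. It need not be deterministic. Besides literals, it may use the constant $1$ as an input with empty scope.

**Lemma 1.** *Sample an induced tree from an $S$-circuit, and condition on a positive-probability visit to a unit $r$ with nonempty scope. The variables inside and outside $\phi(r)$ are then independent, and those inside follow the subcircuit at $r$. The outside law and the joint law are both computed by $S$-circuits. The joint law conditioned on a visit to an edge out of $r$ is also computed by an $S$-circuit.*

*Proof.* By decomposability, $r$ is visited at most once. The choices made below it are independent of all other choices, which gives the first claim.

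Let $t_n$ be the probability that a tree sampled from $n$ visits $r$. Conditioning replaces $\theta_{n,m}$ by $\theta_{n,m}t_m/t_n$ at each sum $n\ne r$ with $t_n>0$. Units visited off the path to $r$, or below $r$, cannot reach $r$, so they keep their parameters. This gives the joint law. For the outside law, delete the edges of weight zero, replace $r$ by the constant $1$, and discard unreachable units. To condition on an edge out of a sum $r$, set its parameter to one in the joint circuit. An edge out of a product $r$ is visited exactly when $r$ is. ∎

For integers $1\le j\le S$, define
$$B_j(\nu)=\Big(\frac{S}{\varepsilon j}\Big)^{j/2}d(\nu)^{j/S},\qquad v_j(\nu)=\frac{\hat\nu_j}{B_j(\nu)},$$
and let $B_0=v_0=1$. By (2) with $\alpha=j/S$, we have $\|v_j(\nu)\|_2\le1$.

The unit ball of $H_j$ has width about $\binom Kj^{1/2}$. The next lemma shows that circuits occupy a much thinner set. Cutting a computation at a point determined by the degree of a monomial is an idea from the Fourier analysis of branching programs (Chattopadhyay et al., 2018; Forbes and Kelley, 2018). Here we allow only $2^{O(j)}$ cut points in each induced tree, which keeps the total loss polynomial in $K$.

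**Lemma 2.** *There is an absolute constant $b$ such that, for all integers $0\le j\le S$,*
$$\omega\big(\{v_j(\nu):\nu\text{ is computed by an $S$-circuit}\}\big)\le K^{b+1/2}\,4^{bj}.$$

*Proof.* For real $L\ge1$, let $W(L,j)$ be this width when $\nu$ is restricted to have at most $L$ variables, chosen arbitrarily from $[K]$. We prove
$$W(L,j)\le\sqrt K\,L^b\,4^{bj}\tag{3}$$
by induction on $\lfloor L\rfloor$ and then on $j$.

• *Base cases.* We have $W(L,0)\le1$. If $L<2$, then $W(L,1)\le\sqrt K$ because $\dim H_1=K$, and $W(L,j)=0$ for $j\ge2$.

• *Inductive case.* Let $L\ge2$ and $j\ge1$, and let $\nu$ be computed by an $S$-circuit on at most $L$ variables.

**Marking units.** Put $\ell=\max(2,L2^{-j})$, and define the *rank* of a unit $n$ as $\lfloor|\phi(n)|/\ell\rfloor$. Inputs have rank $0$, and the root has rank at most $2^j$. A sum has the same rank as its children. The rank of a product is at least the sum of the ranks of its children. *Mark* a product if both of its children have smaller rank than it has.

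An induced tree rooted at rank $0$ has no marked units. One rooted at rank $t\ge1$ has at most $2t-1$, by induction on the tree. Indeed, an unmarked product has children of ranks $t$ and $0$. A marked product with child ranks $t_1,t_2<t$ has at most
$$1+(2t_1-1)_++(2t_2-1)_+\le2t-1$$
marked units in its tree, since $t_1+t_2\le t$.

Add a dummy product above the root, with the constant $1$ as its other child, and mark it too. Every induced tree now has at most $2^{j+1}+1$ marked units.

**Cutting a tree into five parts.** Let $r$ be a marked unit in an induced tree, with children $m_1,m_2$. If $m_i$ has positive rank, follow children of that same rank down the tree. This path is unique and ends at a marked unit $r_i$. All branches leaving it before $r_i$ have rank $0$. Hence every marked unit in the subtree of $m_i$ lies in the subtree of $r_i$. If $m_i$ has rank $0$, set $r_i=\bot$ and $\phi(\bot)=\emptyset$.

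The triple $\tau=(r,r_1,r_2)$ partitions the variables of $\nu$ into the set $Y_0$ outside $\phi(r)$ and the four sets
$$Y_1=\phi(r_1),\quad Y_2=\phi(r_2),\quad Y_3=\phi(m_1)\setminus Y_1,\quad Y_4=\phi(m_2)\setminus Y_2 .$$
Both $Y_3$ and $Y_4$ have fewer than $\ell$ variables, and so at most $L':=\max(1,L2^{-j})$.

Let $w_\tau$ be the probability that $\tau$ occurs in a sampled tree, and keep only triples with $w_\tau>0$. There are at most $e^{3S}$ triples, and $\sum_\tau w_\tau\le2^{j+1}+1$.

Such a triple occurs exactly when $r$ is visited and the subtree of $m_i$ visits $r_i$ for each $r_i\neq\bot$. By Lem. 1, conditioned on this event the five parts are independent, with laws $\nu_{\tau,0},\dots,\nu_{\tau,4}$ computed by $S$-circuits. Since $w_\tau\prod_i\nu_{\tau,i}\le\nu$ pointwise and $P$ is a product distribution,
$$\prod_id(\nu_{\tau,i})\le d(\nu)/w_\tau .\tag{4}$$

**Splitting the monomials.** Fix a set $T$ of $j$ variables of $\nu$. Call a unit *heavy* if its scope contains more than half of $T$. In any induced tree the heavy marked units form a chain containing the dummy root, so exactly one of them is lowest. Writing $j_i=|T\cap Y_i|$, the unit $r$ of an occurring triple is the lowest one if and only if
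$$j_0<j/2,\qquad j_1\le j/2,\qquad j_2\le j/2 .$$
Call a vector $(j_0,\dots,j_4)$ of nonnegative integers with sum $j$ *admissible* if it satisfies these inequalities. There are at most $5^j$ admissible vectors.

For each of them, let $\Pi:H_{j_0}\otimes\dots\otimes H_{j_4}\to H_j$ send the basis tensor of $(T_0,\dots,T_4)$ to the basis vector of $\bigcup_iT_i$ if the sets are disjoint, and to $0$ otherwise. Each basis vector has at most $5^j$ preimages, so $\|\Pi\|\le5^{j/2}$. Splitting $\mathbb E_\nu\chi_T$ according to the triple of the lowest heavy marked unit gives
$$\hat\nu_j=\sum_{\text{admissible}}\ \sum_\tau w_\tau\,\Pi\Big(\bigotimes_{i=0}^4(\hat\nu_{\tau,i})_{j_i}\Big).\tag{5}$$

**Bounding the width.** By (4), the bound $d\ge1$, and $\prod_i(j/j_i)^{j_i}\le5^j$,
$$\prod_iB_{j_i}(\nu_{\tau,i})\le5^{j/2}\,w_\tau^{-j/S}\,B_j(\nu).$$
Treating the triples with $w_\tau\ge e^{-3S}$ and those with $w_\tau<e^{-3S}$ separately, and using $j\le S$, gives
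$$\sum_\tau w_\tau^{1-j/S}\le e^{3j}(2^{j+1}+1)+e^{3j}.$$
Now divide (5) by $B_j(\nu)$. The term of each admissible vector lies in $2^{O(j)}$ times the absolutely convex hull of the vectors $\Pi\big(\bigotimes_iv_{j_i}(\nu_i)\big)$. Here the $\nu_i$ range over all $S$-circuits, on at most $L$ variables for $i\le2$ and on at most $L'$ variables for $i=3,4$. By (F2), there is an absolute constant $b$ with
$$W(L,j)\le2^{bj}\max\Big\{\max_{i\le j/2}W(L,i),\ \max_{i\le j}W(L',i)\Big\}.$$
By induction, the first inner maximum is at most $\sqrt KL^b2^{bj}$. The second is at most $\sqrt KL^b2^{-bj}4^{bj}$ if $L'=L2^{-j}$, and at most $\sqrt K$ if $L'=1$. Each case gives (3). Taking $L=K$ proves the lemma. ∎

For a distribution $\nu$ on all $K$ variables, define
$$f_\nu(a):=\mathbb E_{x\sim\nu}\big[P_a(x)/P(x)\big]\ge0 .$$

**Lemma 3.** *Suppose $u\ge\max(1,\log K)$, $13u\le S$ and $\kappa S\le\varepsilon u$. There is a family $\mathcal G$ of functions $\{0,1\}^K\to[0,e^{17u}]$, containing the constants $0$ and $1$, with $\log|\mathcal G|\le e^{O(u)}$ and the following property. For every $\nu$ on all $K$ variables that is computed by an $S$-circuit and has $d(\nu)\le e^{2S}$, some $g\in\mathcal G$ satisfies $\mathbb E_\mu|f_\nu-g|\le3e^{-u}$.*

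*Proof.* Let $\psi_T$ be the analogue of $\chi_T$ for $\mu$. Let $\lambda_k\in[0,\sqrt\kappa]$ be the correlation of $a_k$ and $x_k$ when $a\sim\mu$ and $x\sim P_a$. Then $P_a(x)/P(x)=\prod_k\big(1+\lambda_k\psi_{\{k\}}(a)\chi_{\{k\}}(x)\big)$, so
$$f_\nu=\sum_T\Big(\prod_{k\in T}\lambda_k\Big)\hat\nu(T)\,\psi_T .$$
Applying (2) with $\alpha=4u/S$ gives $\sum_j(4\kappa)^j\|\hat\nu_j\|_2^2\le e^{16u}$. Hence $\mathbb E_\mu f_\nu^2\le e^{16u}$. Moreover, the part of $f_\nu$ of degree above $13u$ has $L^2(\mu)$ norm at most $2^{-13u}e^{8u}\le e^{-u}$.

For $1\le j\le13u$, the degree-$j$ coefficient vector of $f_\nu$ is a fixed diagonal contraction of $\kappa^{j/2}B_j(\nu)\,v_j(\nu)$, and
$$\kappa^{j/2}B_j(\nu)\le(u/j)^{j/2}e^{2j}\le e^{u+2j}.$$
By Lem. 2, the coefficient vectors of the parts of degree at most $13u$ form a set of width at most
$$\sum_{j\le13u}e^{u+2j}K^{b+1/2}4^{bj}=e^{O(u)}.$$
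By Sudakov's inequality, these parts have an $e^{-u}$-net in $L^2(\mu)$ of log-cardinality $e^{O(u)}$. Each $f_\nu$ is within $2e^{-u}$ of a net function.

Clip the net functions to $[0,e^{17u}]$ and add the two constants. Clipping does not increase distances, and it moves $f_\nu$ by at most $\mathbb E_\mu f_\nu^2/e^{17u}\le e^{-u}$ in $L^1(\mu)$. ∎

The last lemma characterizes flows. It adapts the variational description of marginals (Wainwright and Jordan, 2008) to vectors that are only approximately consistent.

Fix a deterministic PC with full support, and let $I$ be its set of sites. An induced tree has $K$ inputs, $K-1$ products and at most $2K-1$ sums, so it has at most $R:=8K$ sites. Every site lies in one of the $2^K$ induced trees. Hence, for all distributions $\pi,\pi'$,
$$|I|\le R2^K,\qquad\|F^\pi\|_1\le R,\qquad\|F^\pi-F^{\pi'}\|_1\le R\|\pi-\pi'\|_1 .\tag{6}$$
For $z\in[0,\infty)^I$, define the violation of flow conservation
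$$V(z)=|z_{\rm root}-1|+\sum_{m\ne\rm root}\Big|z_m-\sum_nz_{n,m}\Big|+\sum_{n\text{ sum}}\Big|z_n-\sum_mz_{n,m}\Big|+\sum_{n\text{ product}}\sum_m|z_{n,m}-z_n|,$$
where the inner sums run over edges. Every flow vector has $V=0$. Each coordinate appears in at most three terms, so $V$ is $3$-Lipschitz in $\ell_1$.

For a product distribution $\pi$ with means in $[\varepsilon,1-\varepsilon]$, define
$$\Psi(z,\pi)=\sum_{n\text{ sum}}\Big(\sum_mz_{n,m}\log z_{n,m}-z_n\log z_n\Big)-\sum_{n\text{ input}}z_n\log\pi(n),$$
where $\pi(n)$ is the probability of the literal $n$, and $0\log0=0$.

**Lemma 4.** *The following hold for every such $\pi$.*

*(a) For every parameterization $p$ of the circuit, $\Psi(F^p,\pi)=\mathrm{KL}(p\|\pi)$. Moreover, $\Psi(F^\pi,\pi)=0$.*

*(b) For $z\ge0$, let $p$ have parameters $\theta_{n,m}\propto z_{n,m}$, chosen arbitrarily at sums where these all vanish. Then $\|z-F^p\|_1\le R\,V(z)$.*

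*(c) If $M\ge1$, $0<\xi\le1$ and $z,z'\in[0,M]^I$, then*
$$|\Psi(z,\pi)-\Psi(z',\pi)|\le\Big(1+K+\log\frac M{\xi\varepsilon}\Big)\|z-z'\|_1+R\xi .$$
*The same bound holds when the sum over inputs is omitted from $\Psi$.*

*Proof.* (a) By determinism, $p(x)$ is the product of the parameters in the induced tree of $x$, and $F^p_{n,m}=\theta_{n,m}F^p_n$. The two parts of $\Psi(F^p,\pi)$ are therefore $\mathbb E_p\log p$ and $-\mathbb E_p\log\pi$.

Next, take $\theta_{n,m}=\pi(\mathrm{supp}\,m)/\pi(\mathrm{supp}\,n)$. By induction from the inputs, each unit computes the marginal of $\pi$ on its scope, conditioned on its support. By full support the root computes $\pi$, so $\Psi(F^\pi,\pi)=\mathrm{KL}(\pi\|\pi)=0$.

(b) Set $\theta_{n,m}=1$ on product edges. Define a nilpotent linear map $A$ by $(Az)_{n,m}=\theta_{n,m}z_n$ and $(Az)_m=\sum_nz_{n,m}$. Then $F^p=\mathbf 1_{\rm root}+AF^p$. The vector $y=z-\mathbf 1_{\rm root}-Az$ has $\|y\|_1=V(z)$, and $z-F^p=\sum_{t\ge0}A^ty$. Column $i$ of the nonnegative matrix $\sum_tA^t$ adds up to the expected number of sites in a tree sampled from site $i$. This is at most $R$.

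(c) Let $\sigma=\xi2^{-K}$. On $(0,M]$, the derivative of $t\log t$ has absolute value at most $1+\log(M/\sigma)+(\log(\sigma/t))_+$. The last summand has integral $\sigma$. Hence
$$|t\log t-t'\log t'|\le\big(1+\log(M/\sigma)\big)|t-t'|+\sigma .$$
Sum this over the coordinates, using $|I|\sigma\le R\xi$. For the inputs, use $|\log\pi(n)|\le\log(1/\varepsilon)$. ∎

### A.3 Proof of Theorem 4

Let $c_0\le1/13$ be a small absolute constant, fixed below. Put
$$u=c_0\log N,\qquad\xi=e^{-u},\qquad S=\log(3s),\qquad\Lambda=20(K+u).$$
If $c\le c_0/2$ and $C\ge1/c_0$, then (1) gives $u\ge\log(K/\varepsilon)>1$, $13u\le S$ and $\kappa S\le\varepsilon u$. Let $\mathcal G$ be the family from Lem. 3. It does not depend on the dataset.

Call the following functions of $a$ *tests*:

- $|g(a)|$, for $g$ in the absolutely convex hull of $\mathcal G$. These include the members of $\mathcal G$.
- $g(a)\log g(a)$, $\ g(a)a_k$ and $g(a)(1-a_k)$, for $g\in\mathcal G$ and $k\in[K]$.

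By (F3), the expected largest deviation of a test is at most $e^{O(u)}/\sqrt N$. Choose $c_0$ so that this is at most $\xi^2$. By Markov's inequality, with probability at least $1-\xi$,
$$|\hat{\mathbb E}f-\mathbb E_\mu f|\le\xi\quad\text{for every test }f.\tag{7}$$
Fix a dataset satisfying (7). The rest of the argument applies to every deterministic PC with full support and size at most $s$.

Such a PC is an $S$-circuit with $|I|\le e^S$. As in Lem. 4(a), it can be parameterized to compute $P$. Let $\nu_i$ be $P$ conditioned on a visit to site $i$. By Lem. 1, $\nu_i$ is computed by an $S$-circuit. Moreover,
$$d(\nu_i)=1/F^P_i\qquad\text{and}\qquad F^{P_a}_i=F^P_i\,f_{\nu_i}(a).$$
If $F^P_i\ge e^{-2S}$, let $g_i\in\mathcal G$ approximate $f_{\nu_i}$ as in Lem. 3. Otherwise let $g_i=0$. Define the *surrogate flow* $z(a)$ by $z_i(a)=F^P_ig_i(a)$.

We use Lem. 4(c) with $M=e^{17u}$. Its Lipschitz factor is then at most $\Lambda$, and also $R\le\Lambda$. We establish four statements.

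• **Statement #1:** The surrogate is accurate under the source: $\mathbb E_\mu\|z(a)-F^{P_a}\|_1\le4R\xi$.

*Proof.* Sites with $F^P_i\ge e^{-2S}$ contribute at most $3\xi\|F^P\|_1\le3R\xi$. Each other site contributes $\mathbb E_\mu F_i^{P_a}=F_i^P$, for a total of at most $e^{-S}\le\xi$. ∎

• **Statement #2:** On the sample, $\hat{\mathbb E}\,V(z(a))\le16R\xi$ and $\hat{\mathbb E}\,\Psi(z(a),P_a)\le O(\Lambda^3\xi)$.

*Proof.* We have $V(F^{P_a})=0$. Since $P_a$ is a product distribution, Lem. 4(a) gives $\Psi(F^{P_a},P_a)=0$. Statement #1 and the two Lipschitz bounds then give
$$\mathbb E_\mu V(z(a))\le12R\xi,\qquad\mathbb E_\mu\Psi(z(a),P_a)\le5\Lambda R\xi .$$
It remains to write both functions as combinations of tests and apply (7).

Each term of $V(z(a))$ is a multiple of a test of the first kind. The multipliers add up to at most $3R+1\le4R$.

In $\Psi$, we have $z_i\log z_i=F_i^P\,g_i\log g_i+(F_i^P\log F_i^P)\,g_i$. Here $|\log F_i^P|\le Ku$, because $F_i^P\ge\varepsilon^K$. For an input $n$ on variable $k$, the function $\log P_a(n)$ is a combination of $a_k$ and $1-a_k$ with coefficients at most $u$ in absolute value. So $\Psi(z(a),P_a)$ is a combination of tests whose coefficients have total absolute value at most $R(1+2Ku)\le\Lambda^3$. ∎

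• **Statement #3:** The surrogate is accurate on the sample: $\hat{\mathbb E}\|z(a)-F^{P_a}\|_1=O(\Lambda^3\sqrt\xi)$.

*Proof.* Let $p_a$ be the parameterization obtained from $z(a)$ in Lem. 4(b). By Statement #2,
$$\hat{\mathbb E}\|z(a)-F^{p_a}\|_1\le16R^2\xi .$$
By Lem. 4(a), Lem. 4(c) and Statement #2,
$$\hat{\mathbb E}\,\mathrm{KL}(p_a\|P_a)=\hat{\mathbb E}\,\Psi(F^{p_a},P_a)\le\hat{\mathbb E}\,\Psi(z(a),P_a)+16\Lambda R^2\xi+R\xi\le O(\Lambda^3\xi).$$
Eq. (6), Pinsker's inequality and Jensen's inequality give $\hat{\mathbb E}\|F^{p_a}-F^{P_a}\|_1=O(R\sqrt{\Lambda^3\xi})$. The triangle inequality completes the proof. ∎

• **Statement #4:** $\|F^Q-F^P\|_1=O(\Lambda^3\sqrt\xi)$ and $\mathrm{gain}(p^*)=\mathrm{KL}(p^*\|P)=O(\Lambda^4\sqrt\xi)$.

*Proof.* Flows are linear in the distribution, so $F^Q=\hat{\mathbb E}F^{P_a}$ and $F^P=\mathbb E_\mu F^{P_a}$. By (7), $\|\hat{\mathbb E}z-\mathbb E_\mu z\|_1\le R\xi$. Statements #1 and #3 now give the first claim.

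Since $V(F^Q)=0$, Lem. 4(b) gives $F^{p^*}=F^Q$. Expanding $\log p^*$ and $\log P$ over induced trees, and using Lem. 4(a),
$$\mathrm{gain}(p^*)=\Psi(F^Q,P)=\mathrm{KL}(p^*\|P).$$
As $\Psi(F^P,P)=0$, Lem. 4(c) bounds this by $\Lambda\|F^Q-F^P\|_1+R\xi$. ∎

Finally, $u\ge c_0C\log K$. For $C$ large enough, both bounds in Statement #4 are therefore at most $e^{-u/4}$. Taking $c=c_0/4$ proves Thm. 4. ∎

### A.4 Proofs of Theorems 1 and 2

**Theorem 1.** Here $\varepsilon\ge1-\beta_0$. By the choice of $c$ and $C$, we may assume that $\log N\le\varepsilon\kappa K/4$ and that $N$ exceeds any fixed power of $K/\varepsilon$.

Let $Z=\hat{\mathbb E}\,\mathrm{KL}(P_a\|P)$. Since $Q\ge P_a/N$ for each $a\in\mathcal D$,
$$\Gamma=Z-\hat{\mathbb E}\,\mathrm{KL}(P_a\|Q)\ge Z-\log N .$$
Let $\delta$ and $q$ be the common means of $\mu$ and $P$. Pinsker's inequality, applied to each variable, gives
$$\mathbb EZ\ge2K\rho^2\delta(1-\delta)=2K\kappa\,q(1-q)\ge\varepsilon\kappa K\ge4\log N .$$
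The variable $NZ$ is a sum of $NK$ independent terms in $[0,\log(1/\varepsilon)]$, so $\operatorname{Var}Z\le\log(1/\varepsilon)\,\mathbb EZ/N$. By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability at least $1-1/N$. In that case $\Gamma\ge\varepsilon\kappa K/4$.

For (i), apply Thm. 4 with $s=N^{c/\kappa}$, which is at least $N$ because $\kappa\le c$. A PC without full support has gain $-\infty$, and any other PC has gain at most that of its MLE.

For (ii), apply Thm. 3 with $s=N^{C/\kappa}$. Since $6K^2\le N$, its denominator is at least $(C/\kappa-2)\log N\ge C\log N/(2\kappa)$. Hence $\mathrm{KL}(Q\|p)\le2\kappa K/C$. This is at most $0.01\,\Gamma$ once $C\ge800/(1-\beta_0)$.

Decreasing $c$ absorbs the two failure probabilities. ∎

**Theorem 2.** Since $N\ge6K^2$ and $s\ge N^3$, we have $s/(6K^2N)\ge s^{1/3}$. The upper bound follows from Thm. 3.

For the lower bound, let $c_1$ be the constant $c$ of Thm. 1 for $\beta_0=\beta$, and let $c_2=\min(c_1,\rho^2)$. As $\delta$ ranges over $(0,1/2]$, the value of $\kappa$ for i.i.d. bits of mean $\delta$ covers $(0,\rho^2]$. Choose $\delta$ so that
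$$\kappa=c_2\frac{\log N}{\log s}.$$
Then $\kappa\le c_1$ and $s\le N^{c_1/\kappa}$. If $\log s\le c_1c_2K$, we also have $N\le e^{c_1\kappa K}$. Thm. 1 therefore provides a dataset on which every deterministic PC of size at most $s$ satisfies
$$\mathrm{KL}(Q\|p)=\Gamma-\mathrm{gain}(p)\ge c_1\kappa K-1\ge\frac{c_1c_2}2\cdot\frac{K\log N}{\log s}.$$
The last step uses $c_1\kappa K\ge\log N\ge2$. ∎

### A.5 Proof of Proposition 1

Let $c_1,C_1$ be the constants of Thm. 4, where we may assume $c_1\le1/2$. Take $c=c_1/8$ and $C\ge2C_1$ sufficiently large. Condition on the mixture component of every sample. There are three sources of error.

- Each component with at least $\sqrt N$ samples satisfies the hypotheses of Thm. 4. Except with total probability $N^{c-c_1/2}$, each such component has softened flows within $N^{-c_1/2}$ of their population values, for all circuits.
- The remaining components hold at most a fraction $N^{c-1/2}$ of the samples.
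- The empirical mixture weights have expected $\ell_1$ error at most $N^{(c-1)/2}$. Their error is thus at most $N^{-1/4}$, except with probability $N^{c/2-1/4}$.

By linearity of flows and (6),
$$\|F^Q-F^P\|_1\le N^{-c_1/2}+2RN^{c-1/2}+RN^{-1/4}\le N^{-2c}.$$
For any distribution $\pi$, the closed-form MLE shows that $\max_\theta\mathbb E_\pi\log p_\theta$ equals the first sum in the definition of $\Psi$, evaluated at $F^\pi$. By Lem. 4(c) with $M=1$ and $\xi=1/N$, the two maxima differ by at most
$$\big(1+K+\log(N/\varepsilon)\big)N^{-2c}+R/N\le N^{-c}.$$
The failure probabilities add up to at most $N^{-c}$. ∎
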